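# Semi-supervised Community Detection via Hub Cascades: the Computational Threshold under Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many labels are needed to classify a new node in polynomial time, in a degree-corrected block model with many communities and a signal below the Kesten–Stigum (KS) bound. For a general degree sequence and a general labeled set, the answer is governed by one explicit *bottleneck index*. Above a critical value of this index, a cascade that runs from high-degree to low-degree nodes succeeds in polynomial time. Below it, all low-degree polynomials fail. For power-law degrees with tail index $\tau>2$, the critical fraction of labels is the equal-degree fraction raised to the power $(\tau-1)/(\tau-2)$. Moreover, the KS bound can be crossed with no labels once the number of communities exceeds $n^{(\tau-2)/(2\tau-2)}$, in place of the $\sqrt n$ known for equal degrees.

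## 1 Introduction

In many social and citation networks, the communities of a few nodes are known, and the task is to infer the community of a node that has just joined. Such networks typically have many communities and very unequal degrees. We study how many labels this task requires, and which nodes should be labeled.

Jiang and Ke (2023) formulated this prediction problem in the degree-corrected block model (DCBM) and showed that their classifier AngleMin+ is close to an ideal classifier. Unless nearly all of the degree mass is labeled, their guarantee requires an accurate unsupervised clustering as a starting point. It leaves open the case where neither the labels alone nor an efficient unsupervised method can succeed.

Earlier work on this case mostly assumes equal degrees. Let $K$ be the number of communities, $d$ the branching factor and $\lambda$ the signal strength. Decelle et al. (2011) predicted that efficient unsupervised recovery requires the KS bound $d\lambda^2>1$. Zhang, Moore and Zdeborová (2014) predicted that enough labels remove this barrier. Kanade, Mossel and Schramm (2016) proved that any fixed fraction of labels does so when $d\lambda>1$ and $K$ is large enough. Without labels, Sohn and Wein (2025) and Chin, Mossel, Sohn and Wein (2025) proved that low-degree polynomials fail below the KS bound, the latter for all $K\le n^{1/2-c}$. For $K=n^\chi$ with $\chi>1/2$, Chin et al. proposed the threshold $d\lambda^{1/\chi}=1$, which Carpentier, Giraud and Verzelen (2025a,b) supported up to logarithmic factors. In the DCBM with two communities, the degrees enter the threshold only through $d$ (Gulikers, Lelarge and Massoulié, 2017, 2018).

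We show that with many communities the threshold depends on the whole degree sequence, and we determine it. A hub is easier to classify than an ordinary node, and once classified it is worth many labeled nodes. The labels therefore identify the largest hubs, these identify smaller hubs, and so on. We prove that this cascade reaches the ordinary nodes if it passes its narrowest point (Theorem 1). If it does not, no low-degree polynomial can predict an ordinary node (Theorem 2). For power laws the resulting threshold is explicit, and it differs from both thresholds above (Corollary 1).

Several ingredients come from other work. Cascades ordered by degree are used in seeded matching of power-law graphs (Korula and Lattanzi, 2014; Chiasserini, Garetto and Leonardi, 2016; Yu, Xu and Lin, 2021). Disjoint paths to seeds serve as witnesses in Mossel and Xu (2019). Our lower bound uses the duality method of Sohn and Wein (2025), with a certificate built from posterior means on subgraphs. We bound it by a recursion resembling the cumulant recursion of Schramm and Wein (2022). The need to normalize by the true second moment of each subgraph was stressed by Carpentier et al. (2025a).

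## 2 Semi-supervised community detection

**2.1 The DCBM model and the bottleneck index.** Fix degree parameters $\theta_1\ge\dots\ge\theta_n>0$ and a labeled set $\mathcal L\subset[n]$, which may depend on $\theta$. Write $\theta(S)=\sum_{i\in S}\theta_i$ and $N=\|\theta\|_1$. The labels $y_i$ are independent and uniform on $[K]$, and $\mathcal C_k=\{i:y_i=k\}$. We use the Poisson DCBM of Karrer and Newman (2011): given $y$, the entries $A_{ij}$, $i<j$, are independent Poisson variables with means
$$
\Omega_{ij}=\frac{\theta_i\theta_j}{N}P_{y_iy_j},\qquad P=(1-\lambda)\mathbf 1\mathbf 1'+\lambda K I_K,\qquad 0<\lambda<1. \tag{1}
$$
We observe $A$ and $y_{\mathcal L}$. The new node is counted among the $n$ nodes and can be any fixed $v\notin\mathcal L$. Define
$$
d=\frac{\|\theta\|^2}{\|\theta\|_1},\qquad \rho=\frac{\log d}{\log(1/\lambda)},\qquad \Lambda=\frac{N}{K^\rho}. \tag{2}
$$
Thus $d\lambda^\rho=1$. The KS bound is $\rho=2$, and $\rho=1$ is the point where communities begin to percolate.

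The following heuristic explains $\Lambda$. Take a node $v$ and a set $S\subset\mathcal C_k$, and put $w=\theta_v\theta(S)/N$. About $wd^{\ell-1}$ paths of length $\ell$ join $v$ to $S$ if $y_v\neq k$, and about $K\lambda^\ell$ times as many additional paths do so if $y_v=k$. Some $\ell$ makes the first count small and the second large precisely when $\theta_v\theta(S)\gg\Lambda$.

Now suppose that all of $R_t=\mathcal L\cup\{i:\theta_i>t\}$ has been classified. A node of degree $t$ can be compared with the part of $R_t$ in a given community, or with another node of degree $t$. This motivates the *bottleneck index*
$$
\Phi_j=\inf_{t\ge1}\ t\Bigl(t+\frac{V_j(t)}K\Bigr),\qquad V_j(t)=\sum_{i\in R_t,\ i>j}\theta_i. \tag{3}
$$
The $j\approx K$ largest nodes are left out because they are too few to serve every community. We write
$$
\Phi^-=\Phi_J,\quad J=\lceil K\log^2n\rceil,\qquad\qquad \Phi^+=\Phi_{j_0},\quad j_0=\lfloor K/\log n\rfloor .
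$$

**2.2 The HubCascade algorithm.** The algorithm uses the two numbers $N$ and $d$, but neither $\theta$ nor $\lambda$. Its tuning parameters are a constant $\delta>0$ and an integer $r$. Put
$$
h=K^\delta,\qquad \kappa=1/\log K,\qquad r_1=\lceil r\log n/\log K\rceil .
$$

*Step 1 (preparation).* For each $k$, merge the labeled nodes with label $k$, if there are any, into one node called *anchor* $k$, and delete loops. Given $y$, the merged network again follows (1), with weight $\theta(\mathcal L\cap\mathcal C_k)$ for anchor $k$. Put each edge independently in $A^0$ with probability $\kappa$, and in $A^1$ otherwise. Set $\hat\theta_u=\max\{h,\deg_{A^0}(u)/\kappa\}$. Call $u$ *heavy* if $\hat\theta_u>h$, and *light* otherwise. Let $\mathcal B$ be the set of light unlabeled nodes.

*The test.* For a node $v$ and a nonempty set $S\not\ni v$ of heavy nodes, let
$$
w=\max\{\hat\theta_v\hat\theta(S)/N,\ K^{-2}\},\qquad p=\min\{1,\,1/(hw)\},
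$$
and let $\ell\ge1$ be the largest integer with $pw\,d^{\ell-1}\le1/h$. Keep each $A^1$-edge at $v$ with probability $p$, using fresh randomness. We say that $v$ is *$s$-linked* to $S$ if what remains of $A^1$ contains $s$ paths from $v$ to $S$ with these properties: each has length at most $\ell$, all interior nodes lie in $\mathcal B$, and no two paths share an edge or an interior node.

*Step 2 (cascade).* Go through the heavy nodes in decreasing order of $\hat\theta$, breaking ties by a fixed rule. Add each to the first existing cluster to which it is $r_1$-linked. If there is none, it starts a new cluster.

*Step 3 (light nodes).* Test each light node against the clusters from Step 2. Assign it to a cluster if it is $r$-linked to that cluster and to no other.

*Step 4 (prediction).* Output $\hat y_v=k$ if $v$ is assigned to a cluster and anchor $k$ is the only anchor assigned to that cluster. Otherwise abstain, which counts as an error.

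Appendix A shows that the running time is polynomial.

## 3 Theoretical properties

All parameters may depend on $n$. We assume that, for a constant $c_1\in(0,1/2)$,
$$
K\to\infty,\qquad \lambda\le1-c_1,\qquad 1+c_1\le\rho\le2-c_1. \tag{4}
$$
The lower bound needs nothing else. For the algorithm we also assume
$$
\log n=K^{o(1)},\qquad d=K^{o(1)},\qquad K^\rho\le N, \tag{5}
$$
$$
\theta_1\le\frac{N}{K\log^2n},\qquad \theta(\mathcal L)=o(N),\qquad \lim_{M\to\infty}\limsup_{n\to\infty}\frac{\sum_i\theta_i^2\,1\{\theta_i>Md\}}{\|\theta\|^2}=0. \tag{6}
$$
Condition (4) places the signal between percolation and the KS bound. Condition (5) allows $K=n^\chi$ with bounded or polylogarithmic average degree. Its last part says that the signal is not above the threshold proposed by Chin et al. Condition (6) says that no node dominates a community, that labels are scarce, and that $d$ is not driven by extreme nodes. It permits $\theta_1/\theta_n$ to be a power of $n$.

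**Remark 1.** Under (4)–(5), we have $\Phi^-\le\Phi^+\le K^{o(1)}\Phi^-$ whenever $\theta_{j_0+1}/\theta_{2J}=K^{o(1)}$. Indeed, $V_{j_0}(t)-V_J(t)\le J\theta_{j_0+1}$, and for each $t$ either $t\ge\theta_{2J}$ or $V_J(t)\ge J\theta_{2J}$. So Theorems 1 and 2 match for every labeled set, unless the degree sequence has a polynomial jump near rank $K$.

**3.1 The misclassification error of HubCascade.** Let
$$
f(z)=\frac1N\sum_{i=1}^n\theta_i\bigl(1-e^{-\lambda\theta_iz}\bigr).
$$
This function is concave with $f'(0)=\lambda d>1$, so it has a unique fixed point $\zeta\in(0,1)$. We show in Appendix C that $\zeta$ is bounded away from zero. For a constant $\eta\in(0,1)$, put
$$
G(x)=\mathbb P\bigl(\mathrm{Poisson}((1-\eta)\zeta\lambda x)<r\bigr).
$$

**Theorem 1.** *Suppose (4)–(6) hold and $\Phi^-\ge K^\epsilon\Lambda$ for a constant $\epsilon\in(0,1)$. Fix constants $\eta\in(0,1)$, $C_0>0$, $0<\delta\le\min\{c_1/4,\epsilon/16\}$ and $r\ge2(C_0+3)/\delta$. For large $n$ and every $v\notin\mathcal L$:*

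*(a) With probability at least $1-G(\theta_v)-K^{-C_0}$, Step 2 returns $K$ clusters, each consisting of the heavy nodes of one community, and $v$ is assigned to the cluster of its own community. This holds even if $\mathcal L=\emptyset$.*

*(b) A wrong label is output for $v$ with probability at most $K^{-C_0}$. Counting abstentions as errors,*
$$
\mathbb P(\hat y_v\ne y_v)\le G(\theta_v)+\mathbb E\,G\bigl(\theta(\mathcal L\cap\mathcal C_1)\bigr)+K^{-C_0}.
$$

Averaging over $v$ gives the corresponding bound for in-sample classification.

**Remark 2.** Consider the ideal classifier that knows all parameters and all labels except $y_v$. The edges at $v$ generated by the term $\lambda KI_K$ in (1) are absent with probability at least $e^{-(1+o(1))\lambda\theta_v}$, whatever $y_v$ is (Lemma 1(i)). The other edges carry no information. So the ideal classifier is consistent only if $\lambda\theta_v\to\infty$. In that case HubCascade is consistent too, provided $\lambda\theta(\mathcal L\cap\mathcal C_1)\to\infty$ in probability.

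**3.2 Comparison with a computational lower bound.** Let $\pi_v=e_{y_v}\in\mathbb R^K$. A *degree-$D$ estimate* is a vector $\hat\pi$ of polynomials of degree at most $D$ in the entries of $A$. Its coefficients may depend arbitrarily on $\theta,\lambda,\mathcal L$ and $y_{\mathcal L}$. The constant estimate $\mathbf 1/K$ has squared error $1-1/K$.

**Theorem 2.** *Suppose (4) holds and $\Phi^+\le K^{-\epsilon}\Lambda$ for a constant $\epsilon\in(0,1)$. Let $v\notin\mathcal L$ satisfy $\theta_v\le K^{\epsilon/8}$. Then every degree-$D$ estimate with $D\le K^{\epsilon/30}$ satisfies*
$$
\mathbb E\|\hat\pi-\pi_v\|^2\ge1-O\bigl(K^{-\epsilon/30}+1/\log n\bigr).
$$

Under (5), this degree exceeds every power of $\log n$, and it is a power of $n$ when $K$ is. Failure at such degrees is a standard form of evidence for computational hardness, though it does not rule out all efficient algorithms. The proof gives the estimate the labels of all hubs above the bottleneck for free.

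The next result does not involve $\Phi$. It shows that, at least for moderately large degrees, the communities are still statistically recoverable below the threshold.

**Proposition 1.** *Suppose (4)–(6) hold and $\lambda N/(n\log K)\to\infty$. An exhaustive search that uses $\theta$ and no labels returns, with probability $1-o(1)$, a partition $S_1,\dots,S_K$ with $\max_a\theta(S_a)\le(1+o(1))N/K$ and $\sum_a\max_k\theta(S_a\cap\mathcal C_k)=(1-o(1))N$.*

**3.3 Power-law degrees.**

**Corollary 1.** *Suppose (4)–(6) hold and $\theta_i=K^{o(1)}(n/i)^{1/\tau}$ uniformly in $i$, for a constant $\tau\ge2$. Suppose $\theta(\mathcal L)$ and $\theta(\mathcal L\setminus[J])$ both equal $\alpha nK^{o(1)}$, where $\alpha=\alpha_n\in[0,1]$. Then $\Phi^\pm/\Lambda=K^{\rho-\rho_c+o(1)}$, where*
$$
\rho_c=1+(\tau-2)\min\Bigl\{\frac{\log_K(1/\alpha)}{\tau-1},\ \frac{\log_K(n/K)}{\tau}\Bigr\}. \tag{7}
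$$
*Hence Theorem 1 applies if $\liminf(\rho-\rho_c)>0$, and Theorem 2 applies if $\limsup(\rho-\rho_c)<0$.*

The phase boundary is therefore the curve $d\lambda^{\rho_c}=1$. For $K\le n^{1/2-c}$, the conditions on $\theta$ in (6) hold for $\theta_i\propto(n/i)^{1/\tau}$ with $\tau>2$. They also hold for $\theta_i\propto(n/i)^{1/2}/\log(e^2n/i)$, which has $\tau=2$. Formula (7) has four consequences. The first two concern the case where $\rho$ is below the value of (7) at $\alpha=0$, so that labels are needed.

1. *Randomly chosen labels.* The critical fraction of labeled nodes is
$$
\alpha_c=K^{-(\rho-1)(\tau-1)/(\tau-2)+o(1)}.
$$
For equal degrees, (3) gives $\Phi^\pm=K^{o(1)}(1+\alpha n/K)$, so the critical fraction at the same $d$ and $\lambda$ is $K^{-(\rho-1)+o(1)}$. For $\tau=3.5$, the value in the simulations of Jiang and Ke, heterogeneity raises this fraction to the power $5/3$.

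2. *Which nodes to label.* Labeling the top $\beta n\ge 2J$ nodes gives $\alpha=\beta^{1-1/\tau}$, so the critical fraction drops to $K^{-(\rho-1)\tau/(\tau-2)+o(1)}$. No choice of $\mathcal L$ based on $\theta$ does better, because the upper bound on $\Phi^+$ in Appendix E uses only $\theta(\mathcal L)$.

3. *Crossing the KS bound without labels.* Let $K=n^\chi$ and $\alpha=0$. Then $\rho_c<2$ exactly when
$$
\chi>\frac{\tau-2}{2\tau-2},
$$
which is $\chi>0.3$ for $\tau=3.5$. For $\rho_c<\rho<2$, Theorem 1(a) clusters a positive expected fraction of the nodes correctly, even at bounded average degree. For $\rho<\rho_c$, Theorem 2 applies even when $K\log^3n$ random labels are supplied.

4. *The hard phase can disappear.* In the example with $\tau=2$, the degrees have finite variance, so the KS bound is nontrivial. Yet $\rho_c=1$, and HubCascade works without labels for every fixed $\rho\in(1,2)$.

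**Conclusion and discussions.** With many communities, the computational threshold is $\Phi=\Lambda$ up to a factor $K^{o(1)}$: a polynomial-time algorithm succeeds above it and low-degree polynomials fail below it. Labeled nodes and hubs enter $\Phi$ in the same way, through their total degree. Our results cover the assortative matrix in (1), Poisson edges, and $K$ growing faster than any power of $\log n$. They do not treat fixed $K$ or a general non-assortative $P$, and the algorithm does not cover polynomially large $d$.

# Appendix

## A Running time

Since $pw\ge K^{-2}$ and $d\ge1/(1-c_1)$, every test has $\ell\le\ell_{\max}:=1+2\log K/\log d=O(\log K)$. Its paths therefore have at most $q:=\lceil r_1\ell_{\max}\rceil=O(\log n)$ interior nodes in total.

We use color-coding (Alon, Yuster and Zwick, 1995). In time $2^{O(q)}\mathrm{poly}(n)$ one can construct a family of $q$-colorings of $[n]$ such that every set of at most $q$ nodes receives distinct colors in some member (Naor, Schulman and Srinivasan, 1995). For each coloring, dynamic programming over color sets lists the sets that occur on the interior of a distinctly colored admissible path. A second dynamic program finds the largest number of disjoint such sets. Direct edges from $v$ to $S$ are counted separately. Each test thus takes polynomial time, and there are at most $n^2$ tests.

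## B Preliminaries

An event is *overwhelming* if its probability is $1-n^{-\omega(1)}$. We use the following form of Bernstein's inequality. If $Y$ is a sum of independent variables in $[0,b]$, or is Poisson (with $b=1$), then
$$
\mathbb P(|Y-\mathbb EY|\ge\gamma\mu)\le2e^{-\gamma^2\mu/(3b)}\qquad\text{for }\mu\ge\mathbb EY,\ 0<\gamma\le1. \tag{8}
$$
Conditions (4)–(5) imply that $\lambda d\ge(1-c_1)^{-c_1}>1$, that $1/\lambda\le d=K^{o(1)}$, and that $N/K\ge K^{c_1}\ge h^4$. By Cauchy–Schwarz, $N\le nd$, so $J=o(n)$.

**Lemma 1.** *Assume (4)–(6) and $\delta\le c_1/4$, and let $C_2=4/c_1$. On an overwhelming event determined by $(y,A^0)$, the following hold for all $k$.*

*(i) $\theta(\mathcal C_k)\le(1+(\log n)^{-1/4})N/K$.*

*(ii) Every node $u$ of the merged network has $\theta_u\le C_2\hat\theta_u$. If $u$ is heavy, then $\hat\theta_u\le4\theta_u$.*

*(iii) $\sum_{i\in\mathcal B\cap\mathcal C_k}\theta_i^2\le(1+\kappa)Nd/K$.*

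*(iv) For all $t\ge1$, $\ t\,(t+\theta(\mathcal C_k\cap R_t))\ge\Phi^-/(2\log^2n)$.*

*Proof.* (i) Apply (8) with $\mu=N/K$ and $b=\theta_1$.

(ii) Given $y$ satisfying (i), $\deg_{A^0}(u)$ is Poisson with mean $\kappa c_u\theta_u$, where $c_1/2\le c_u\le2$. By (8), on an overwhelming event,
$$
|\deg_{A^0}(u)/\kappa-c_u\theta_u|\le(c_u\theta_u+h)/4\qquad\text{for all }u .
$$
Both claims follow because $h\le\hat\theta_u$.

(iii) By (ii), the sum is at most $\sum_{i\in\mathcal C_k}\theta_i^21\{\theta_i\le C_2h\}$. Apply (8) with $\mu=Nd/K$, $b=C_2^2h^2$ and $\gamma=\kappa$.

(iv) There are at most $n+1$ different sets $R_t$. Put $m_t=\sum_{i\in R_t}\min(\theta_i,\theta_J)\ge V_J(t)$. If $m_t\ge K\theta_J\log^2n$, then (8) with $b=\theta_J$ gives $\theta(\mathcal C_k\cap R_t)\ge m_t/(2K)$ on an overwhelming event. Otherwise $R_t$ does not contain $[J]$, so $t\ge\theta_J$ and $V_J(t)/K\le t\log^2n$. In both cases,
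$$
t+\theta(\mathcal C_k\cap R_t)\ge\frac{t+V_J(t)/K}{2\log^2n}.\qquad∎
$$

## C Proof of Theorem 1

We condition on $(y,A^0)$ in the event of Lemma 1. This fixes $\hat\theta$ and $\mathcal B$. The entries of $A^1$ remain independent Poisson variables with means $(1-\kappa)\Omega_{ij}$. In Lemmas 2–4, $S$ is a fixed nonempty set of heavy nodes of community $k$.

### C.1 False links

**Lemma 2.** *If $y_v\ne k$, then $v$ is $s$-linked to $S$ with probability at most $K^{-\delta s/2}$.*

*Proof.* Group the interior nodes of a path by community and use Lemma 1(iii). The expected number of admissible paths of length $j$ is at most
$$
\frac{p\,\theta_v\theta(S)}N\Bigl(\frac{(1+\kappa)d}{K}\Bigr)^{j-1}(P^j)_{y_vk}.
$$
The off-diagonal entries of $P^j$ equal $K^{j-1}(1-\lambda^j)$. By Lemma 1(ii), the sum over $j\le\ell$ is at most
$$
C_2^2\,\ell\,(1+\kappa)^\ell\,pw\,d^{\ell-1}=O(h^{-1}\log K)\le K^{-\delta/2}.
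$$
The factorial moments of a Poisson variable are the powers of its mean. Hence the expected number of ordered $s$-tuples of edge-disjoint paths is at most the $s$th power of this bound. ∎

### C.2 Growth inside a community

For a node set $X$, let $S_j(X)$ be the set of nodes within distance $j$ of $S$ in the subgraph of $A^1$ induced on $S\cup((\mathcal B\cap\mathcal C_k)\setminus X)$.

**Lemma 3.** *The number $\zeta$ is bounded away from zero. Fix $\eta'\in(0,1)$ and put $\zeta'=(1-\eta')\zeta$. On a further overwhelming event determined by $y$, for each $S$ and each $X$ with $|X|\le\log^2n$, with conditional probability at least $1-\exp(-K^{\delta/2})$,*
$$
\frac{K\theta(S_j(X))}N\ge\min\Bigl\{\zeta',\ K^{-\delta/2}(\lambda d)^j\,\frac{K\theta(S)}N\Bigr\}\qquad\text{for all }0\le j\le\ell_{\max}.
$$

*Proof. Step 1: properties of $f$.* Let $p_i=\theta_i/N$, so that $\sum p_i=1$ and $\sum p_i\theta_i=d$. By (6), there is a constant $M_0$ with $\sum_{\theta_i>M_0d}p_i\theta_i\le d/4$. It follows that $\sum_{\theta_i\ge d/2}p_i\ge1/(4M_0)$. So, for a constant $c>0$,
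$$
f(z)\ge c\min(\lambda dz,1). \tag{9}
$$
Let $f_W$ denote the sum defining $f$ restricted to $i\in W$, and let $W_0=\{i\notin\mathcal L:\theta_i\le Md\}$ for a constant $M\ge1$. By (6) and Markov's inequality, both $\sum_{i\notin W_0}p_i$ and $d^{-1}\sum_{i\notin W_0}p_i\theta_i$ are arbitrarily small when $M$ and $n$ are large. Recall that $x(1-x)\le1-e^{-x}\le\min(x,1)$. Hence, for any constant $\gamma\in(0,1)$, we can choose $M$ so that
$$
f_{W_0}\ge(1-\gamma)f,\qquad\quad f(z)\ge(1-\gamma)^2\lambda dz\ \ \text{ for }z\le z_*:=\frac{\gamma}{\lambda Md}. \tag{10}
$$
For a small $\gamma$ depending only on $c_1$, this gives $f(z_*)>z_*$. Therefore $\zeta\ge f(z_*)\ge(1-\gamma)^2\gamma/M$, which proves the first claim.

Next, $f(\zeta')-\zeta'=\sum_ip_i\psi(\lambda\theta_i\zeta)$, where
$$
\psi(x)=1-e^{-(1-\eta')x}-(1-\eta')(1-e^{-x})
$$
is positive and increasing for $x>0$. Thus $f(\zeta')-\zeta'\ge\psi(\zeta/2)/(4M_0)\ge2c'$ for a constant $c'>0$. By concavity, $f(z)\ge(1+2c')z$ on $[0,\zeta']$.

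We now fix $\gamma$, and its $M$, so small that
$$
\tilde f(z):=(1-\gamma)^4f(z)\ge(1+c')z\ \text{ on }[0,\zeta'],\qquad b:=(1-\gamma)^6\lambda d>1,\qquad(1-\gamma)^{6\ell_{\max}}\ge K^{-\delta/4}.
$$

*Step 2: a deterministic sequence.* Let $a_0=hK/(4N)$ and $a_{i+1}=\min\{\tilde f(a_i),\zeta'\}$. This sequence is nondecreasing and takes $O(\log n)$ values. By (10), a step from a value at most $z_*$ multiplies it by at least $b$ or reaches $\zeta'$. A step from a value above $z_*$ reaches at least $\min\{\tilde f(z_*),\zeta'\}$, which is bounded away from zero, and then $\zeta'$ is reached in a bounded number of steps. So for a constant $C$,
$$
a_{i+j}\ge\min\{\zeta',\,b^{\,j-C}a_i\}\qquad\text{for all }i,j\ge0. \tag{11}
$$

*Step 3: concentration.* Let $a$ be any of the values $a_i$. As a function of $y$, the sum $Kf_{W_0\cap\mathcal C_k}(a)$ has mean $f_{W_0}(a)$. By (9), each of its terms is at most
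$$
(K/N)M^2d\min(\lambda da,1)\le K^{-c_1/2}f(a).
$$
By (8) and (10), the sum is at least $(1-\gamma)^2f(a)$ for all $k$ and $a$ on an overwhelming event. This is the event in the statement.

Put $W=(W_0\cap\mathcal C_k)\setminus X$. By Lemma 1(ii), $W\subset\mathcal B$. Let $\tilde\lambda=(1-\kappa)(\lambda+(1-\lambda)/K)$, let $E_i$ be independent standard exponential variables, and define the nondecreasing function
$$
F(z)=\frac KN\sum_{i\in W}\theta_i\,1\{E_i\le\tilde\lambda\theta_iz\}.
$$
Removing $X$ deletes at most $\log^2n$ terms, so $\mathbb EF(a)\ge(1-\kappa)Kf_W(a)\ge(1-\gamma)^3f(a)\ge a_0$. Each term of $F$ is at most $KMd/N=K^{-\delta+o(1)}a_0$. By (8), with probability at least $1-\exp(-K^{\delta/2})$, we have $F(a_i)\ge\tilde f(a_i)\ge a_{i+1}$ for all $i$.

*Step 4: exploration.* Run a breadth-first search from $S$ inside $W$. Let $z_j$ be $K/N$ times the total weight reached within $j$ steps, including $S$, and set $z_{-1}=0$. At step $j+1$, each unreached node $i$ is reached independently with probability $1-\exp(-\tilde\lambda\theta_i(z_j-z_{j-1}))$. By the memoryless property, $(z_j)$ has the same law as the solution of $z_{j+1}=z_0+F(z_j)$. This is the construction of Sellke (1983).

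Lemma 1(ii) gives $z_0\ge a_0$, and we may assume $z_0<\zeta'$. Choose $i$ with $a_i\le z_0<a_{i+1}\le\lambda da_i$. By induction, $z_j\ge a_{i+j}$. The result follows from (11), because $b^{\,j-C}/(\lambda d)\ge K^{-\delta/4-o(1)}(\lambda d)^j$ for $j\le\ell_{\max}$. ∎

From now on we also assume the event of Lemma 3, with $\eta'=\eta/2$.

### C.3 True links

**Lemma 4.** *Suppose $y_v=k$, $v\notin S$ and $\hat\theta_v\hat\theta(S)\ge K^{\epsilon/2}\Lambda$. If $v$ is heavy, it is $r_1$-linked to $S$ with overwhelming probability. If $v$ is light, it is $r$-linked to $S$ with probability at least $1-G(\theta_v)-n^{-\omega(1)}$.*

*Proof.* Here $w=\hat\theta_v\hat\theta(S)/N\ge K^{\epsilon/2-\rho}$.

Suppose first that $p<1$. Then $v$ is heavy, because a light $v$ has $w\le8h/K<1/h$. The number of retained edges from $v$ to $S$ is Poisson with mean at least $(1-\kappa)\lambda Kpw/16\ge K^{\delta/2}$. It exceeds $r_1=O(\log n)$ with overwhelming probability.

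Suppose now that $p=1$. Then $d^\ell>1/(hw)$. Since $\lambda d=d^{1-1/\rho}$ and $\rho<2$,
$$
(\lambda d)^{\ell-1}\frac{K\theta(S)}N\ \ge\ \frac{w^{1/\rho-1}}{hd}\cdot\frac{Kw}{4\hat\theta_v}\ \ge\ \frac{K^{\epsilon/4}}{4hd\,\hat\theta_v}\ \ge\ \frac{h^3}{4d\,\hat\theta_v}.
$$
Apply Lemma 3 to all sets $X\ni v$ with $|X|\le\log^2n$. There are $\exp(K^{o(1)})$ of them. So, with overwhelming probability, all of them satisfy
$$
K\theta(S_{\ell-1}(X))/N\ \ge\ z:=\min\{(1-\eta/2)\zeta,\ h^2/\hat\theta_v\}.
$$
This event does not involve the edges at $v$.

Reveal the edges at $v$ as a Poisson process in time $[0,1]$. At each moment, let $X$ consist of $v$ and the interior nodes of the paths found so far. An arriving edge into $S_{\ell-1}(X)$ yields one more admissible path. While fewer than $r_1$ paths have been found, $|X|=O(\log n)$, so such edges arrive at rate at least $(1-\kappa)\lambda\theta_vz$. If $v$ is heavy, this rate is at least a constant times $\lambda h$, which exceeds $K^{\delta/2}$. If $v$ is light, then $z=(1-\eta/2)\zeta$ and the rate is at least $(1-\eta)\zeta\lambda\theta_v$. ∎

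### C.4 The cascade

For a node $u$ of the merged network, let $S_{u,k}$ be the set of heavy nodes of community $k$ that precede $u$ in Step 2. If $u$ is light, it is the set of all heavy nodes of community $k$. These sets are determined by $(y,A^0)$.

Every community has a heavy node. Otherwise, with $t=C_2h$, Lemma 1(ii) would give $\theta(\mathcal C_k\cap R_t)\le t$. Lemma 1(iv) would then give $2C_2^2h^2\ge K^\epsilon\Lambda/(2\log^2n)$, which is false because $\Lambda\ge1$.

Let $y_u=k$, suppose $S=S_{u,k}$ is nonempty, and take $t=C_2\hat\theta_u$. By Lemma 1(ii), every node of community $k$ with weight above $t$ lies in $S$. In particular, the anchor lies in $S$ or has weight at most $t$. So $\theta(\mathcal C_k\cap R_t)\le\theta(S)+t$. As $\hat\theta(S)\ge\hat\theta_u$, Lemma 1(iv) yields
$$
3C_2^2\,\hat\theta_u\hat\theta(S)\ \ge\ t\,(2t+\theta(S))\ \ge\ K^\epsilon\Lambda/(2\log^2n).
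$$
Hence Lemma 4 applies to the pair $(u,S)$.

Consider the tests of all heavy $u$ against all nonempty $S_{u,k}$, with their randomness drawn in advance. There are at most $n^2$ of them. By Lemmas 2 and 4, all give the correct answer, except with probability at most $n^{2-\delta r/2}+n^{-\omega(1)}=o(K^{-C_0})$. On this event, induction along the order shows that the clusters met by $u$ are exactly the nonempty sets $S_{u,k}$. So Step 2 returns the stated clusters.

In Step 3, the node $v$ and the anchors undergo at most $K^2$ tests against clusters of other communities. By Lemma 2, none of these finds a link, except with probability $K^{2-\delta r/2}=o(K^{-C_0})$. On these events no wrong label is output for $v$. By Lemma 4, a light $v$ misses its own cluster with probability at most $G(\theta_v)+n^{-\omega(1)}$. This proves (a).

The same bound holds for anchor $y_v$, with weight $\theta(\mathcal L\cap\mathcal C_{y_v})$. If this anchor does not exist, the bound is trivial because $G(0)=1$. Averaging over $(y,A^0)$, and using that $y_v$ is independent of $y_{\mathcal L}$, proves (b). ∎

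## D Proof of Theorem 2

### D.1 A bound for Poisson models

Let $y$ take finitely many values, and let $x=x(y)$ be a vector. Given $y$, let $(A_e)$ be finitely many independent Poisson variables with positive means $\Omega_e(y)$. For a multiset $H$ of indices with multiplicities $H_e$, write $\Omega^H=\prod_e\Omega_e^{H_e}$ and $H!=\prod_eH_e!$. In sums over $F\subset H$, repeated elements of $H$ are treated as distinguishable. Define
$$
\mu_H=\frac{\mathbb E[x\,\Omega^H]}{\mathbb E[\Omega^H]},\qquad \varphi_H=\sum_{F\subset H}(-1)^{|H\setminus F|}\mu_F,\qquad\text{so that}\quad\mu_H=\sum_{F\subset H}\varphi_F. \tag{12}
$$
Call $e\in H$ *inert* if $\mu_{F\cup e}=\mu_F$ for all $F\subset H\setminus e$. If $H$ has an inert element, then $\varphi_H=0$.

**Lemma 5.** *Every vector $Q$ of polynomials of degree at most $D$ in $A$ satisfies*
$$
\mathbb E\|Q-x\|^2\ge\mathbb E\|x\|^2-\sum_{|H|\le D}\frac{\mathbb E[\Omega^H]\,\|\varphi_H\|^2}{H!}.
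$$

*Proof.* For $Y\sim\mathrm{Poisson}(\nu)$, define the Charlier polynomials by $\sum_aC_a(Y)s^a/a!=e^{-s\nu}(1+s)^Y$. Write $(Y)_b$ for the falling factorial. Comparing coefficients in generating functions gives
$$
\mathbb E[C_aC_b]=1\{a=b\}\,a!\,\nu^a,\qquad \mathbb E[C_a\,(Y)_b]=(b)_a\,\nu^b .
$$
Let $C_H=\prod_eC_{H_e}(A_e)$, with parameters $\Omega_e(y)$, and put $U=\sum_{|H|\le D}\varphi_HC_H/H!$. For $|F|\le D$, condition on $y$ and then use (12):
$$
\mathbb E\Bigl[U\prod_e(A_e)_{F_e}\Bigr]=\mathbb E[\Omega^F]\sum_{H\subset F}\varphi_H=\mathbb E[x\,\Omega^F]=\mathbb E\Bigl[x\prod_e(A_e)_{F_e}\Bigr].
$$
These products span the polynomials of degree at most $D$, so $\mathbb E\langle U,Q\rangle=\mathbb E\langle x,Q\rangle$. Consequently,
$$
\mathbb E\|Q-x\|^2=\mathbb E\|x\|^2+\mathbb E\|Q-U\|^2-\mathbb E\|U\|^2 .
$$
By orthogonality given $y$, $\mathbb E\|U\|^2$ is the sum in the statement. ∎

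### D.2 Posterior means on a small graph

Let $\Gamma$ be a multigraph, with loops allowed. Its *pinned* vertices have distinct fixed colors in $[K]$. Its *free* vertices, which include a root $v$, have independent uniform colors. Let $x=e_{y_v}-\mathbf 1/K$, so that $\|x\|\le1$. For an edge $e=ij$ with parameter $\lambda_e\in[0,1)$, put
$$
g_e=K\,1\{y_i=y_j\}-1,\qquad \omega_e=1+\lambda_eg_e .
$$
Let $Z_H=\mathbb E[\omega^H]$, and define $\mu_H$ and $\varphi_H$ by (12) with $\omega$ in place of $\Omega$. For a connected $H$, let $\beta(H)=|H|-|V(H)|+1$ be its cycle rank.

**Lemma 6.** *If $\Gamma$ is connected and has $s$ edges, where $1\le s\le K/2$, then*
$$
Z_\Gamma\|\varphi_\Gamma\|\le(4s)^s\,K^{\beta(\Gamma)}\prod_{e\in\Gamma}\lambda_e .
$$

*Proof.* Call $H\subset\Gamma$ *rooted* if it is connected and contains $v$. We count $H=\emptyset$ as rooted, with $V(H)=\{v\}$ and $\beta(H)=0$. If $H$ is not rooted, any edge in a component without $v$ is inert, so $\varphi_H=0$. Also $\varphi_\emptyset=\mathbb Ex=0$. Let $\mathbb E_H$ denote expectation under the density $\omega^H/Z_H$, and put $\Delta_e=\lambda_eg_e$.

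By (12), $\sum_{H\subset E}\varphi_H\mathbb E[\omega^H\omega^{E\setminus H}]=\mathbb E[x\,\omega^E]$ for every $E\subset\Gamma$. Expanding $\omega^{E\setminus H}$ and $\omega^E$ in terms of $\Delta$ gives
$$
\sum_{F\subset E}\Bigl\{\sum_{H\subset F}Z_H\varphi_H\,\mathbb E_H[\Delta^{F\setminus H}]-\mathbb E[x\,\Delta^F]\Bigr\}=0 .
$$
This holds for every $E$, so each expression in braces vanishes. That is,
$$
Z_F\varphi_F=\mathbb E[x\,\Delta^F]-\sum_{\emptyset\ne H\subsetneq F}Z_H\varphi_H\,\mathbb E_H[\Delta^{F\setminus H}]. \tag{13}
$$
We claim that, if $H\subset F$ are both rooted,
$$
\mathbb E_H\prod_{e\in F\setminus H}|g_e|\le4^{|F\setminus H|}K^{\beta(F)-\beta(H)}. \tag{14}
$$
Suppose $V(F)\setminus V(H)$ has $u$ vertices, of which $j$ are pinned. Under $\mathbb E_H$, the law of the free colors is invariant under color permutations that fix the pinned colors of $V(H)$. So the left side of (14) is unchanged if the $j$ new pinned vertices receive any other distinct colors not pinned in $V(H)$. There are at most $s\le K/2$ pinned vertices in all, so there are at least $(K/2)^j$ such choices. The left side is therefore at most $2^j$ times its value when all $u$ new vertices have independent uniform colors, independent of the colors on $V(H)$.

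Choose $u$ edges of $F\setminus H$ that form a forest joining every new vertex to $V(H)$. The other edges of $F\setminus H$ number $\beta(F)-\beta(H)$, and on each of them we use $|g_e|\le K$. Integrating the forest from its leaves gives a factor $\mathbb E|g_e|\le2$ per edge. Since $j\le u\le|F\setminus H|$, this proves (14).

By (13), (14) and induction, every nonempty rooted $F$ satisfies
$$
Z_F\|\varphi_F\|\le4^{|F|}B_{|F|}\,K^{\beta(F)}\prod_{e\in F}\lambda_e,\qquad\text{where }B_0=1,\quad B_s=\sum_{i<s}\binom siB_i .
$$
The number $B_s$ counts the ordered partitions of an $s$-set, so $B_s\le s^s$. ∎

### D.3 Completion of the proof

*Step 1: revealing the hubs.* Choose $t\ge1$ with $t(t+V_{j_0}(t)/K)\le2K^{-\epsilon}\Lambda$. Put
$$
T=\max(t,\theta_v),\qquad m=K^{\epsilon/8}V_{j_0}(t)/K,\qquad\sigma=\rho+\min(c_1,\epsilon/4)\in(1,2].
$$
Then, for a constant $c>0$,
$$
\xi:=\frac{T(T+m)K^\sigma}N\le2K^{-\epsilon/2},\qquad\quad d\lambda^\sigma=\lambda^{\sigma-\rho}\le1-c. \tag{15}
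$$
Reveal the labels on $R_T$, a set that does not contain $v$. Call a community *bad* if it meets $R_T\cap[j_0]$ or if its part of $R_T\setminus[j_0]$ has weight above $m$. Call it *good* otherwise. There are at most $j_0+K^{1-\epsilon/8}$ bad communities. Also reveal all members of bad communities, with their labels. The node $v$ is among them with probability at most $1/\log n+K^{-\epsilon/8}$, and in that case we bound the loss below by zero.

Otherwise, condition on everything revealed. The unrevealed nodes, which we call free, have weights at most $T$. Their labels are independent and uniform over the $K'\ge K/2$ good communities. An entry of $A$ has a mean that depends on these labels only if it joins a free node to a free node or to a node of $R_T$ in a good community. The other entries are independent of these entries and of the free labels, and we condition on them too.

Merge the nodes of $R_T$ in each good community, if there are any, into one pinned vertex. Its weight is at most $m$. Given the merged counts, the original counts are multinomial, with probabilities that do not depend on the free labels. So the conditional expectation of $\hat\pi$ is a polynomial of degree at most $D$ in the merged counts. By Jensen's inequality, its risk is no larger. We also discard the coordinates of bad communities, which only lowers the loss.

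Put $c_*=1-\lambda+\lambda K'/K\le1$ and $\lambda'=\lambda K'/(c_*K)\le\lambda$. The means of the remaining entries are
$$
\Omega_{ij}=\frac{c_*\theta_i\theta_j}N\Bigl(1+\lambda'\bigl(K'1\{y_i=y_j\}-1\bigr)\Bigr).
$$
This is the setting of Section D.2 with $K'$ colors. Apply Lemma 5 to $Q=\hat\pi-\mathbf 1/K'$, noting that $\|x\|^2=1-1/K'$ and $H!\ge1$. It remains to prove that
$$
\Sigma:=\sum_{1\le|H|\le D}Z_H\|\varphi_H\|^2\prod_{ij\in H}\frac{\theta_i\theta_j}N=O(K^{-\epsilon/30}), \tag{16}
$$
where $H$ ranges over multigraphs in which every edge has a free endpoint.

*Step 2: reduction to kernels.* Suppose $\varphi_H\ne0$. Then the free vertices of $H$ induce a connected graph that contains $v$. Indeed, the edges touching any other free component contribute a factor that cancels in every $\mu_F$, so they are inert. Moreover, every free vertex other than $v$ has degree at least two, because the edge at a free leaf integrates to one and is inert.

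The *kernel* $\Gamma$ of $H$ has as vertices the root $v$, the pinned vertices, and the other free vertices of degree at least three. The graph $H$ splits into paths between kernel vertices, called *segments*, and these are the edges of $\Gamma$. Integrating out the interior of a segment of length $\ell$ leaves a single edge with parameter $(\lambda')^\ell$. A proper subset of a segment integrates to one. The signs $(-1)^{\ell-|F|}$ of the proper subsets $F$ of a segment sum to $-1$. Hence $Z_H=Z_\Gamma$ and $\varphi_H=\varphi_\Gamma$.

Let $\Gamma$ have $s\le D\le K'/2$ edges. We have $\|\varphi_\Gamma\|\le2^s$ because $\|\mu_F\|\le1$, and $Z_\Gamma\ge c_1^s$ because $\omega_e\ge1-\lambda$. Combining these bounds with Lemma 6, and using $1<\sigma\le2$,
$$
Z_H\|\varphi_H\|^2=\bigl(Z_\Gamma\|\varphi_\Gamma\|\bigr)^\sigma Z_\Gamma^{1-\sigma}\|\varphi_\Gamma\|^{2-\sigma}\le\Bigl(\frac{32s^2}{c_1}\Bigr)^sK^{\sigma\beta(\Gamma)}\lambda^{\sigma|H|}. \tag{17}
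$$

*Step 3: counting.* Suppose $\Gamma$ has $u$ free vertices besides $v$, and $j$ pinned vertices whose degrees sum to $a$. Put $q=s-u$. Then $\beta(\Gamma)=q-j$, and $H$ has $|H|-q$ free vertices besides $v$. The free part of $H$ is connected and has $|H|-a$ edges, so $a\le q$. Counting degrees,
$$
\deg(v)+\sum_{i\text{ free},\ i\ne v}(\deg(i)-2)=2q-a .
$$
The left side is at least $u$, so $s=q+u\le3q$.

Fix the shape of $\Gamma$ and the lengths of the segments. We sum $\prod\theta_i\theta_j/N$ over the choice of actual vertices. Each edge contributes $1/N$, and the vertices contribute at most the following amounts:

- the root contributes $T^{\deg(v)}$;
- any other free vertex of degree $b\ge2$ contributes $\sum_{\theta_i\le T}\theta_i^b\le Nd\,T^{b-2}$;
- a pinned vertex of degree $b$ contributes $Km^b$.

Since $a\le q$ and $d\ge1$, the sum is at most
$$
K^j\,N^{-q}\,d^{|H|-q}\,m^aT^{2q-a}\le K^j\,d^{|H|}\Bigl(\frac{T(T+m)}N\Bigr)^q .
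$$
Multiply this by (17), and use $K^{j(1-\sigma)}\le1$, $\xi\le1$ and $q\ge s/3$. The contribution to $\Sigma$ is at most
$$
(32s^2/c_1)^s\,\xi^{s/3}\,(d\lambda^\sigma)^{|H|}.
$$
By (15), the sum of $(d\lambda^\sigma)^{|H|}$ over the $s$ segment lengths is at most $c^{-s}$. A kernel with $s$ edges has at most $s+1$ vertices, so there are at most $(s+1)^2(s+1)^{2s}\le(4s)^{2s}$ shapes. Therefore, for a constant $C$,
$$
\Sigma\le\sum_{s=1}^D\bigl(Cs^4\xi^{1/3}\bigr)^s\le\sum_{s\ge1}\bigl(2CK^{-\epsilon/30}\bigr)^s=O(K^{-\epsilon/30}).
$$
This proves (16) and the theorem. ∎

## E Proofs of Corollary 1 and Proposition 1

### E.1 Proof of Corollary 1

We have $N=nK^{o(1)}$. Let $t_0=\min\{\alpha^{-1/(\tau-1)},(n/K)^{1/\tau}\}\ge1$. Since $\rho_c=1+(\tau-2)\log_Kt_0$, it suffices to show that $K\Phi^\pm/n=K^{o(1)}t_0^{2-\tau}$. The definition of $t_0$ gives
$$
\max\{t_0^2K/n,\ \alpha t_0\}=t_0^{2-\tau}. \tag{18}
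$$

For the upper bound, at most $K^{o(1)}nt^{-\tau}$ nodes have $\theta_i>t$, and their total weight is at most $K^{o(1)}nt^{1-\tau}$. Taking $t=t_0$ in (3) gives
$$
K\Phi^+/n\le K^{o(1)}\bigl(t_0^2K/n+\alpha t_0+t_0^{2-\tau}\bigr)=K^{o(1)}t_0^{2-\tau}.
$$

For the lower bound, there is $b=K^{o(1)}$ with $b\ge1$ such that, for every $t\ge1$, all $i\le nt^{-\tau}/b$ have $\theta_i>t$. If $nt^{-\tau}/b\ge4J$, then $V_J(t)\ge nt^{1-\tau}/(2b)$. Otherwise $t^2K/n\ge t^{2-\tau}K/(4Jb)$. In both cases we also have $V_J(t)\ge\theta(\mathcal L\setminus[J])$. So, uniformly in $t\ge1$,
$$
\frac Kn\,t\Bigl(t+\frac{V_J(t)}K\Bigr)\ge K^{-o(1)}\max\{t^2K/n,\ \alpha t,\ t^{2-\tau}\}\ge K^{-o(1)}t_0^{2-\tau}.
$$
The last step uses the third term for $t\le t_0$, and (18) for $t\ge t_0$. As $\Phi^-\le\Phi^+$, the claim follows. ∎

### E.2 Proof of Proposition 1

Among the partitions $S_1,\dots,S_K$ with $\max_a\theta(S_a)\le(1+(\log n)^{-1/4})N/K$, choose one with the most internal edges. By Lemma 1(i), the true partition is a candidate with overwhelming probability.

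Given $y$, the number of internal edges of a candidate is Poisson with mean
$$
\frac{\lambda K}{2N}\sum_{a,k}\theta(S_a\cap\mathcal C_k)^2+O(N/K+Kd).
$$
The error term is $o(\lambda N)$, and the mean is at most $\lambda N$. There are at most $K^n=e^{o(\lambda N)}$ candidates. By (8), with probability $1-o(1)$, all the counts are within $o(\lambda N)$ of their means.

The true partition has $\sum_k\theta(\mathcal C_k)^2\ge N^2/K$. So the maximizer satisfies
$$
(1-o(1))\frac{N^2}K\le\sum_{a,k}\theta(S_a\cap\mathcal C_k)^2\le(1+o(1))\frac NK\sum_a\max_k\theta(S_a\cap\mathcal C_k),
$$
which proves the proposition. ∎
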